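# Undecidability of finite termination in an iterative price-based scheme for coordination of flexible loads

Claude

*Autonomous unpublished manuscript*

***Abstract*— The power-swap scheme of De Paola, Angeli and Strbac always converges to the set of Wardrop equilibria, and its implementation assumes that convergence takes finitely many steps. This paper proves that, in exact arithmetic, no algorithm can check this assumption. One specially constructed population of devices, with 32 time slots, equal power ratings, contiguous availability windows and a fixed initial schedule, simulates a universal counter machine whose input is the inflexible demand. Each input corresponds to a full-dimensional cube of demand profiles. On the whole cube the aggregate demand converges geometrically to a flat profile, and it gets there in finite time exactly when the machine halts. Consequently, the probability that this population terminates under a small uniform perturbation of demand is an uncomputable number. It is also shown that, for any population and initial schedule and almost every demand profile, termination requires the size of each equilibrium plateau to be a power of two. Finally, finite convergence of Dykstra's algorithm is shown to be undecidable for one fixed list of order constraints on 32 variables.**

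## I. Introduction

Electric vehicles and other flexible appliances can lower generation costs if their schedules are coordinated. Distributed schemes achieve this through repeated exchanges of prices and schedules [2], [3]. Every exchange requires communication with a customer, so it matters whether the process ever comes to an end.

This work studies the scheme of De Paola, Angeli and Strbac [1]. The devices are visited in a fixed cyclic order, and each shifts power from a dearer time slot to a cheaper one. Convergence to the set of Wardrop equilibria is proved in [1] only asymptotically, whereas the implementation stops when the devices no longer change their schedules. Remark 2 of [1] assumes that this happens after finitely many steps, citing a simulation that settles in two rounds. The question considered here is whether one can tell from the data of the market that the assumption holds.

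Research on related demand-response schemes has addressed convergence and its rate [2]–[4]. Exact finite convergence is understood for linear pairwise averaging: Shi, Li, Johansson and Johansson [5] show that, for generic initial values, it is possible precisely when the number of nodes is a power of two. For Dykstra's projection algorithm [6], Bauschke et al. [7] give sufficient conditions for finite convergence and analyse a line and a square. On the negative side, piecewise-affine maps simulate Turing machines [8], and finite-time convergence of saturated linear systems is undecidable [9]. Universal computation has also been embedded in diffusive influence systems [10] and in learning dynamics for games [11], and polynomial-space computation in online gradient descent [12]. Those constructions can choose weights, switching rules, payoffs or loss functions. A power swap leaves much less freedom. It moves two demands towards each other, it lowers every cost of the form $\sum_t g(D_t)$ with $g$ strictly convex, and the scheme itself dictates the pair and the amount.

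This paper shows that termination is nevertheless undecidable, for one fixed population and a horizon of 32 slots. The result holds on sets of demand profiles with nonempty interior, so it cannot be avoided by discarding a set of measure zero. It yields an uncomputable termination probability, in the spirit of Chaitin's halting probability [13]. To the author's knowledge, no undecidability result was previously available for this scheme or for Dykstra's algorithm. The proof borrows counter machines [14], the dual-rail representation of numbers familiar from chemical computing [15], and the recursive averaging of [5]. The new work lies in computing within contiguous availability windows, in exploiting the memory held in the schedules, and in removing perturbations of the input exactly.

The paper is organized as follows. Section II recalls the model, and Section III defines termination and gives a necessary condition for it. Section IV presents the construction and the main results, which Section V applies to Dykstra's algorithm.

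## II. Modelling of Flexible Demand and Power Swaps

Devices $j\in\{1,\dots,N\}$ operate over slots $t\in\{1,\dots,T\}$ of unit length. Device $j$ has energy requirement $E_j$, rated power $P_j$ and availability interval $\mathscr A_j$. Its schedule $u_j$ is feasible if

$$\sum_t u_{j,t}=E_j,\qquad 0\le u_{j,t}\le P_j\,\mathbb 1_{\mathscr A_j}(t).$$

Given the inflexible demand $d\in\mathbb R^T$, the aggregate demand is $D_t(u)=d_t+\sum_j u_{j,t}$. The price in each slot is the same strictly increasing function of its demand. For $t^+,t^-\in\mathscr A_j$, define as in [1]

$$\gamma=(D_{t^-}-D_{t^+})\,(P_j-u_{j,t^+})\,u_{j,t^-},\tag{1}$$

$$\Delta=\min\Big(P_j-u_{j,t^+},\ u_{j,t^-},\ \tfrac12\max(D_{t^-}-D_{t^+},0)\Big).\tag{2}$$

A pair is *advantageous* if $\gamma>0$. A feasible $u$ is a Wardrop equilibrium if and only if no device has an advantageous pair [1, Proposition 1].

A *swap* moves the power $\Delta$ from $t^-$ to $t^+$. When visited, a device performs one swap on a pair that maximizes $\gamma$. If it has no advantageous pair, then $\Delta=0$. A *round* visits the devices $1,\dots,N$ in order and defines the system

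$$u(0)=u^0,\qquad u(k+1)\in F(u(k)),\tag{3}$$

which is multi-valued because of possible ties. Any feasible $u^0$ is a best response to a constant price, so it is allowed by the initialization phase of [1]. All arithmetic is exact.

Swaps preserve the mean of $D$ and do not increase its range $\max_tD_t-\min_tD_t$. They also decrease the Gini sum $G(D)=\sum_{s<t}|D_s-D_t|$. The term of the swapped pair drops by $2\Delta$ and, by convexity, the sum of the two terms linking that pair to any third slot does not increase. Hence, along any sequence of swaps,

$$\sum\Delta\le \tfrac12\,G(D(u^0)).\tag{4}$$

## III. Finite Termination and a Generic Obstruction

*Definition 1:* A solution of (3) *terminates* if $u(k+1)=u(k)$ for some $k$.

A nonzero swap strictly decreases $\sum_tD_t^2$. Therefore $u(k+1)=u(k)$ holds exactly when $u(k)$ is a Wardrop equilibrium, and the solution is constant from then on.

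A first obstruction to termination is arithmetic. Call a maximal set of slots with equal demand a *plateau*. The next result adapts the argument of [5, Theorem 1] to constrained devices.

*Proposition 1:* Fix any population and any feasible $u^0$. For all $d$ outside a countable union of hyperplanes, the following holds. If finitely many swaps lead from $u^0$ to a Wardrop equilibrium, then the size of each of its plateaus is a power of two.

*Proof:* Record the device and pair of each swap, and which term determines (2). There are countably many such finite records. For each of them the final demand equals $Ad+b$, where $A$ and $b$ do not depend on $d$ and the entries of $A$ are dyadic rationals.

At an equilibrium, the load of device $j$ on a sublevel set $L$ of $D$ is $\min(E_j,P_j|\mathscr A_j\cap L|)$, since otherwise it would have an advantageous pair. The flexible load $f$ on a plateau $S$ thus belongs to a finite set independent of $d$. For $t\in S$,

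$$(Ad+b)_t=\frac1{|S|}\Big(f+\sum_{s\in S}d_s\Big).$$

If $|S|$ is not a power of two, the coefficients of $d_t$ on the two sides differ. The equation then confines $d$ to one of countably many hyperplanes. ■

Proposition 1 might suggest that generic instances can be settled by inspecting the equilibrium. The next section shows that, on a plateau of 32 slots, they cannot.

## IV. Computation by Power Swaps

### A. Power Update as Execution of a Program

*Assumption 1:* $T=32$, all $P_j=1$, and the range of $D(u^0)$ is at most $10^{-3}$.

By (4), the total power ever swapped is then at most $\frac12\binom{32}{2}10^{-3}<\frac14$. The deviation of $D$ from its constant mean is denoted by $x$ and called the *state*. Only two types of device are needed.

*Definition 2:* Each device has two *active* slots $s,t$, which are the endpoints of its availability interval. The slots between them are *passive*. Each passive slot is labelled *high*, with initial load $0$, or *low*, with initial load $1$.

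- A *mixer* has initial load $1/2$ in both active slots.
- A *valve* has initial load $1$ in its *source* $s$ and $0$ in its *sink* $t$. Its current load $\varphi$ in the sink is its *content*.

The initial loads determine $E_j$. A visit is *admissible* if the passive loads have their initial values, every high slot has demand at least $\max(D_s,D_t)$, and every low slot has demand at most $\min(D_s,D_t)$.

*Proposition 2:* Under Assumption 1, at an admissible visit only the two active slots can form an advantageous pair. A mixer replaces $x_s$ and $x_t$ by their mean. A valve moves the signed amount

$$\max\big(\tfrac12(x_s-x_t),\,-\varphi\big)\tag{5}$$

from source to sink. Afterwards the device has no advantageous pair.

*Proof:* Power can leave only active or low slots, and can enter only active or high slots. By admissibility, any such move involving a passive slot has $\gamma\le0$.

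The active loads of a mixer lie in $[1/4,3/4]$, a valve has $\varphi\le1/4$, and all demand differences are at most $10^{-3}$. Substitution in (2) gives the stated updates. The two active demands move towards each other, so admissibility is preserved. They end up equal, unless the device is an empty valve with $x_s<x_t$. In both cases no advantageous pair remains. ■

The slots are grouped into 16 *registers*. Register $i$ *holds* $r$ if $(x_{2i-1},x_{2i})=(r,-r)$. Since swaps cannot amplify, numbers are represented up to a common scale, which shrinks by a factor $\beta$ in each round. Power stored in a valve does not shrink, so relative to that scale it grows by $\beta$. This leads to the following language.

*Definition 3:* A *program* is a finite list of instructions on 14 nonnegative real variables. For distinct variables $v,w$, the instructions are $v\leftarrow0$, $v\leftarrow v+w$, $v\leftarrow v-w$, and the *valve instruction*

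$$\tau=\max\big(\tfrac12(v-w),-m\big),\qquad (v,w,m)\leftarrow\big(v-\tau,\ w+\tau,\ \beta(m+\tau)\big).\tag{6}$$

Each valve instruction has its own memory $m\ge0$, initially zero and retained between runs. A *run* executes the list once. It is *legal* if no subtraction gives a negative result.

In (6), $\tau$ lies between $0$ and $(v-w)/2$, so $v$ and $w$ remain nonnegative. Three preliminary results are now stated. The first translates programs into devices.

*Proposition 3:* Fix a program, an assignment of its variables to distinct registers, and an integer $p_0\ge0$. For every sufficiently large integer $p$ there is a list of mixers and valves with the following property, under Assumption 1 and with $\beta=2^p$.

Each valve instruction has two associated valves and an associated integer $\nu$. Suppose that, for some $\sigma>0$, the register of each variable $v$ holds $\sigma2^{-p_0}v$, the two spare registers hold $0$, the valves have contents $\sigma2^{-\nu}m$, and the passive loads have their initial values. If the run is legal, then all visits along the list are admissible. Afterwards the registers hold $(\sigma/\beta)v'$, the spare registers hold $0$, and the contents are $(\sigma/\beta)2^{-\nu}m'$, where primes denote values after the run.

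*Proof:* See Appendix I. ■

For $y\in\mathbb R^8$, let $\chi(y)$ be the state in which register $2i-1$ holds $y_i$ and all even registers hold $0$. Call $y\ge0$ *balanced* if $\max_i y_i\le2\min_i y_i$. The second result provides a filter, which only rescales a correct state and returns a perturbed state exactly to the form $\chi(\cdot)$.

*Proposition 4:* There exist an integer $p_0$ and a list of mixers with the following properties, under Assumption 1 and with passive loads at their initial values. Let $y$ be balanced and $\sigma>0$.

1) From the state $\sigma\chi(y)$, all visits are admissible and the final state is $\sigma2^{-p_0}\chi(y)$.

2) Suppose $\min_i y_i\ge1$ and $\rho\le\sigma2^{-p_0}/40$. From any state within distance $\rho$ of $\sigma\chi(y)$ in the maximum norm, every mixer averages its active slots. The final state is $\sigma2^{-p_0}\chi(\tilde y)$ with $\|\tilde y-y\|_\infty\le2^{p_0}\rho/\sigma$.

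*Proof:* See Appendix II. ■

The third result supplies the program. Eight of its variables are called *main* variables and the other six *work* variables.

*Proposition 5:* For every recursively enumerable set $\mathscr H\subseteq\mathbb N$ there is a program, independent of $\beta$, with the following property for every sufficiently large integer $\beta$. From $n$ one can compute a balanced integer vector $y^n$ with entries at least $1$, and a rational $\varepsilon_n>0$.

Start with main values within distance $\varepsilon_n$ of $y^n$ in the maximum norm, and with zero work variables and memories. Let $y(k)$ be the main values after $k\ge1$ runs. Up to the first $k$ with $y(k)=0$, all runs are legal and end with zero work variables, the vectors $y(k)$ are balanced, and $\|y(k)\|_\infty$ grows at most linearly in $k$. Such a $k$ exists if and only if $n\in\mathscr H$.

*Proof:* See Appendix III. ■

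These propositions combine into the main results.

*Theorem 1:* Let $\mathscr H\subseteq\mathbb N$ be recursively enumerable. There exist a population with $T=32$, unit power ratings, integer energy requirements and interval availability windows, a rational initial schedule $u^0$, and a positive rational profile $d^\circ$ with the following property.

Fix a rational $\eta\in(0,1/2000]$ and let $B=d^\circ+[-\eta,\eta]^{32}$. From $n$ one can compute a rational cube $B_n\subseteq B$ of positive volume such that, for every $d\in B_n$:

1) System (3) has exactly one solution, and its aggregate demand converges geometrically to a flat profile.

2) This solution terminates if and only if $n\in\mathscr H$.

At the centre of $B_n$, the solution is unchanged if each visited device chooses among its advantageous pairs by any other rule and performs any positive number of swaps.

*Proof:* See Appendix IV. ■

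*Theorem 2:* Take $\mathscr H$ to be the halting set in Theorem 1. Let $Z$ be the set of $d\in B$ for which some solution of (3) terminates.

1) No algorithm decides whether a given rational $d\in B$ belongs to $Z$. No computable function of $d$ bounds the number of rounds needed by the rational profiles in $Z$.

2) The probability $\operatorname{vol}(Z)/\operatorname{vol}(B)$ is not a computable real number.

*Proof:* See Appendix V. ■

### B. Implications for Practical Implementation

The finite-convergence assumption of [1] cannot be replaced by a checkable necessary and sufficient condition. This remains true if the operator knows every device parameter and the limiting demand profile. It also remains true if the operator is told that the answer is the same on a given cube around $d$.

By the last statement of Theorem 1, undecidability extends to the variant simulated in [1], where a device may swap several times per visit. The statement about whole cubes uses the single-swap rule of (3). Adding slots in which no device is available extends the undecidability to every $T\ge32$, including a day of 48 half-hours.

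*Remark 1:* The population is engineered, $N$ is large, and the cubes $B_n$ are small. The theorems therefore exclude a general termination test, but do not describe typical fleets. They also leave approximate convergence intact. By (4), a rule that stops once a round moves less than a fixed positive amount of power always fires. A tolerance, which [1, Remark 2] offers as an option, is the way to guarantee that the procedure ends.

## V. Application to Dykstra's Algorithm

Dykstra's algorithm projects a point onto an intersection of closed convex sets $C_1,\dots,C_N$. It keeps corrections $q_j$, initially zero, and cyclically performs

$$z'=\operatorname{proj}_{C_j}(z+q_j),\qquad q_j\leftarrow z+q_j-z',\qquad z\leftarrow z'.$$

The iterates converge to the projection of the starting point [6]. The algorithm is known to be dual to cyclic coordinate descent [16], and in the present case the correspondence is explicit.

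*Theorem 3:* There is a fixed list of sets in $\mathbb R^{32}$, each of the form $\{z_s=z_t\}$ or $\{z_s\le z_t\}$, for which the following is undecidable: given a rational starting point, does Dykstra's algorithm return the exact projection at the end of some cycle?

*Proof:* Take the population of Theorem 2. Associate $\{z_s=z_t\}$ with each mixer, and $\{z_s\le z_t\}$ with each valve of source $s$ and sink $t$.

For a hyperplane, the correction is normal to the set and the step averages $z_s$ and $z_t$. For a half-space, the correction has the form $\varphi(\mathbb 1_{\{s\}}-\mathbb 1_{\{t\}})$. The step replaces $\varphi$ by $\max(0,\varphi+(z_s-z_t)/2)$, which is the update (5).

Starting from $D(u^0)$, with $d$ the centre of $B_n$, the iterates therefore equal the aggregate demands. Their flat limit is the required projection. By (9) in Appendix IV, it is attained at the end of a cycle exactly when $n\in\mathscr H$. ■

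## VI. Conclusions

A fixed population of cost-reducing devices on 32 time slots can carry out any computation while its aggregate demand converges geometrically to a flat profile. Exact termination of the power-swap scheme is therefore undecidable, even on full-dimensional sets of demand profiles, and its probability can be uncomputable. The smallest horizon for which this occurs remains open.

## Appendix I
## Proof of Proposition 3

**Basic operations:** Suppose that the registers hold nonnegative numbers $r_1,\dots,r_{16}$.

The operation *erase*$(i)$ is a mixer on the slots $2i-1,2i$. It sets $r_i$ to zero.

The operation *mix*$(i,j)$, for $i<j$, replaces $r_i$ and $r_j$ by their mean. Each register strictly between them must be designated in advance as *zero*, if it holds $0$, or *large*, if it holds at least $\max(r_i,r_j)$. A first mixer acts on the slots $2i-1,2j-1$ and a second on $2i,2j$. The labels are as follows.

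- Slot $2i$ is low for the first mixer, and slot $2j-1$ is high for the second.
- A large register has its odd slot high and its even slot low for both mixers.
- Both slots of a zero register are low for the first mixer and high for the second.

Both visits are admissible, since odd slots are nonnegative and even slots nonpositive.

The operation *valve*$(i)$ uses two valves of equal content $\varphi$. The first has source $2i-1$, sink $2i+1$ and low slot $2i$. The second has source $2i+2$, sink $2i$ and high slot $2i+1$. Both visits are admissible and both move $\tau=\max((r_i-r_{i+1})/2,-\varphi)$. The registers then hold $r_i-\tau$ and $r_{i+1}+\tau$, and both contents equal $\varphi+\tau$.

**Subtraction:** Let four consecutive registers hold $(0,8b,0,8a)$ with $0\le a\le b$, and put $c=b-a$. Number their slots $1,\dots,8$ and apply the mixers below. Passive slots not listed as low are high.

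| Active slots | Low slots | Resulting state |
|---|---|---|
| start | | $(0,0,8b,-8b,0,0,8a,-8a)$ |
| $(6,7)$ | | $(0,0,8b,-8b,0,4a,4a,-8a)$ |
| $(1,8)$ | $4$ | $(-4a,0,8b,-8b,0,4a,4a,-4a)$ |
| $(2,3)$, $(4,5)$ | | $(-4a,4b,4b,-4b,-4b,4a,4a,-4a)$ |
| $(1,2)$, $(5,6)$ | | $(2c,2c,4b,-4b,-2c,-2c,4a,-4a)$ |
| $(1,6)$ | $4,5$ | $(0,2c,4b,-4b,-2c,0,4a,-4a)$ |
| $(3,4)$ | | $(0,2c,0,0,-2c,0,4a,-4a)$ |
| $(2,3)$, $(4,5)$ | | $(0,c,c,-c,-c,0,4a,-4a)$ |
| $(2,5)$ | $4$ | $(0,0,c,-c,0,0,4a,-4a)$ |

The three mixers with passive slots are admissible because $0\le a\le b$ and $0\le c\le b$. The registers end up holding $(0,b-a,0,4a)$.

**Layouts:** A *layout* assigns to each variable $v$ a register and an exponent $\nu_v$, such that this register holds $\sigma2^{-\nu_v}v$. The two spare registers hold zero. All layouts below are independent of the values of the variables.

Mix a variable with an adjacent spare register. Erasing the old register then *slides* the variable by one place, while erasing the new one *halves* it in place. Either move adds one to its exponent.

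Slides can bring the spare registers to any positions without changing the order of the variables. On the way, a spare register can be taken past every variable, and any number of halvings can be inserted at those moments. Hence every layout with the same order and with all exponents sufficiently large can be reached.

**Instructions:** Let $v$ immediately precede $w$ in the order. By the previous paragraph, each of the following starting patterns can be arranged, up to a common factor $\sigma2^{-\nu}$.

- *Addition.* From $(v,0,w/2)$, mix the first two registers, mix the last two, and erase the middle one. This gives $(v/2,0,(v+w)/4)$ and performs $w\leftarrow w+v$.
- *Subtraction.* From $(0,v,0,w)$ with $v\ge w$, the table performs $v\leftarrow v-w$.
- *Jump.* From $(v,w,0)$ with $v\le w$, mix the outer registers, with the middle one large, and erase the first. This gives $(0,w,v/2)$.
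- *Valve.* From $(v,w)$, with contents $\sigma2^{-\nu}m$, the operation *valve* updates $v$ and $w$ as in (6). The new contents are $\sigma2^{-\nu}(m+\tau)=(\sigma/\beta)2^{-\nu}m'$.

Addition, jump and subtraction, in this order, exchange any two neighbouring variables:

$$(v,w)\to(v,v+w)\to(v+w,v)\to(w,v).$$

The conditions for the jump and the subtraction hold because $w\ge0$. Any order of the variables can thus be reached, so each instruction can be executed after making its operands adjacent. The instruction $v\leftarrow0$ is an erasure.

After the last instruction, restore the original assignment with all exponents equal to $p$. This is possible for every sufficiently large $p$. ■

## Appendix II
## Proof of Proposition 4

**Construction:** The data occupy the odd registers. *Halving* register $2i-1$ means applying *mix*$(2i-1,2i)$ and then *erase*$(2i)$.

For $\lambda=1,2,3,4$ in turn, divide the registers into consecutive blocks of size $2^\lambda$. Pair each register with its mirror image about the centre of its block. Each pair consists of one odd and one even register. In every block, do the following.

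a) Halve odd registers until their exponents strictly increase from the innermost pair to the outermost. For $\lambda=1$ nothing is done.

b) From the outermost pair to the innermost, mix the pair and erase its even register.

Finally, halve odd registers until all exponents equal a common value $p_0$.

**Correct states:** Since $y$ is balanced, $2^{-\nu-1}y_i\le2^{-\nu}y_l$ for all $i,l$. After step a), the data in an outer pair is therefore no greater than the data in any inner pair. When a pair is mixed in step b), the registers between its members belong to inner pairs that have not yet been processed. The odd ones are large and the even ones are zero.

All visits are thus admissible, and statement 1) follows. Moreover, every *mix* joins a zero register to one that holds at least $\sigma2^{-p_0}\min_iy_i$.

**Range of the filter:** Let $W$ be the product of the linear maps that average the active slots of the successive mixers. For an arbitrary state, define the *offset* and the *signal* of register $i$ as

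$$\tfrac12(x_{2i-1}+x_{2i})\qquad\text{and}\qquad\tfrac12(x_{2i-1}-x_{2i}).$$

As linear maps, *mix* averages both the offsets and the signals of two registers, while *erase* keeps the offset and cancels the signal.

By induction, the offsets are constant on each block of size $2^\lambda$ after stage $\lambda$. Indeed, halvings after the first stage leave them unchanged, and step b) pairs the two halves of a block. After stage 4 all offsets equal the mean of the state, which is zero. The last operation on each even register is an erasure. Hence $W$ maps every state to one of the form $\chi(\cdot)$.

**Perturbed states:** Put $\rho_0=\sigma2^{-p_0}/40$, and compare the perturbed evolution with the one that starts from $\sigma\chi(y)$. As long as every mixer averages its active slots, the two remain within distance $\rho\le\rho_0$.

A mixer without passive slots always averages its active slots. Consider a mixer with passive slots, which must be part of a *mix*. Its unperturbed visit is admissible, so every pair involving a passive slot has $\gamma\le2\rho_0$ in the perturbed state.

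Its unperturbed active demands differ by at least $40\rho_0$, and its active loads lie in $[1/4,3/4]$. The active pair therefore has $\gamma\ge38\rho_0/16>2\rho_0$. It is the unique maximizer, and (2) averages it.

By induction, the list applies $W$. The result has the form $\sigma2^{-p_0}\chi(\tilde y)$ and is within distance $\rho$ of $\sigma2^{-p_0}\chi(y)$. This proves statement 2). ■

## Appendix III
## Proof of Proposition 5

**Counter machine:** By Minsky's theorem [14, Chapter 14], there is a machine with two nonnegative integer counters that, started from $(2^n,0)$, halts exactly when $n\in\mathscr H$. Its states are $1,\dots,Q$, where $1$ is initial and $Q\ge2$ is final.

In a state $q<Q$ it tests whether one counter $c_{\kappa(q)}$ is zero. According to the outcome, it changes state and changes the counters by at most one. By appending two clearing loops, it may be assumed that $Q$ is reached only with both counters at zero.

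Encode a configuration as

$$\xi=(1,\ q,\ q^2,\ c_1+1,\ c_2+1),$$

with entries indexed from $0$ to $4$. All entries are at least $1$. A step from state $q$ adds a fixed integer vector $\delta_q^0$ if the tested counter is zero, and a fixed integer vector $\delta_q^+$ otherwise. Define the linear forms

$$\ell_r(X)=X_2-2rX_1+r^2X_0,\qquad \ell'_r(X)=\ell_r(X)+X_{2+\kappa(r)}-X_0,$$

$$L(X)=\ell_Q(X)+X_3+X_4-2X_0.$$

On a configuration, they take the values $(q-r)^2$, $(q-r)^2+c_{\kappa(r)}$ and $(q-Q)^2+c_1+c_2$, respectively.

**Derived instructions:** The main variables are $X_0,\dots,X_4,g,h,e$. The work variables are $a,b,\theta_\pm,\zeta_\pm$. They represent two signed quantities, $\theta=\theta_+-\theta_-$ and $\zeta=\zeta_+-\zeta_-$.

An integer linear form in the other variables can be added to a variable whenever the result is nonnegative, by doing all additions before the subtractions. Adding such a form to $\theta$ or $\zeta$ requires additions only.

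Let $z$ be an integer linear form in the main variables and $\zeta_\pm$. Write $2z=z_+-z_-$, where $z_\pm$ have nonnegative coefficients. Set $a\leftarrow z_+$ and $b\leftarrow z_-$, and apply (6) to $(a,b)$. Then

$$b-z_-=\tau[z]:=\max(z,-m),$$

so $\pm\tau[z]$ can be added to $\theta$. The same construction works with $\theta$ and $\zeta$ interchanged.

For a main variable $v$, define

$$\operatorname{gate}(z,v)=\tau[z+v]-\tau[z].$$

Each occurrence of a gate has its own two memories $(m_1,m_2)$. Three cases follow directly from (6).

- *Idle:* If the memories are zero and $z+v\le0$, the output is $0$ and they remain zero.
- *Firing:* If the memories are zero and $z\ge0$, the output is $v$ and they become $(\beta(z+v),\beta z)$.
- *Resetting:* If $m_1\ge m_2$ and $z+v\le-m_1$, the output is $m_2-m_1$ and both memories become zero.

Finally, list the main variables as $v_1,\dots,v_8$. To *encode*, add $v_1+\dots+v_7$ to $v_8$, and then add $v_8$ to each of the others. The result is balanced. To *decode*, reverse these operations. Decoding is legal on the encoding of any nonnegative vector, and as a linear map it has maximum-norm gain $15$.

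**The program:** Put

$$z_r=g-4X_0-\ell_r(X),\qquad z_r'=g-4X_0-\ell_r'(X),\qquad z_*=(Q^2+1)\big(X_0-2L(X)\big).$$

A run consists of five steps.

1. Decode.
2. For $r=1,\dots,Q-1$, execute *block* $r$: set $\theta\leftarrow\operatorname{gate}(z_r,e)$ and $\zeta\leftarrow\operatorname{gate}(z'_r,e)$, and then
$$X\leftarrow X-(\theta-\zeta)\delta_r^+-\zeta\delta_r^0.$$
3. Exchange the values of $g$ and $h$, using $a$.
4. Set $\zeta\leftarrow z_*$. For each main variable $v$, set $\theta\leftarrow\operatorname{gate}(\zeta,v)$ and $v\leftarrow v-\theta$.
5. Clear the work variables and encode.

The list does not depend on $\beta$.

**Initial values:** Let $K=\beta-1$, and let $\xi_i$ be the configuration after $i$ steps on input $n$. Let $y^n$ be the encoding of

$$v^n:\qquad X=K\xi_0,\quad g=4K+1,\quad h=1,\quad e=1.$$

Choose a rational $\varepsilon\in(0,1/2]$ such that changing every variable by at most $\varepsilon$ changes each $z_r$ and $z'_r$ by at most $1/2$. Set $\varepsilon_n=\varepsilon/(60\|v^n\|_\infty)$.

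Initial values within $\varepsilon_n$ of $y^n$ decode to a positive vector within $\varepsilon/(4\|v^n\|_\infty)$ of $v^n$. Dividing this vector by its entry $e$ gives a vector within $\varepsilon$ of $v^n$. Runs commute with positive scalings, so the decoded initial values may be taken as

$$X=K\xi_0+\omega,\quad g=g_0,\quad h=h_0,\quad e=1,$$

where $\|\omega\|_\infty$, $|g_0-4K-1|$ and $|h_0-1|$ are at most $\varepsilon$.

Below, $O(1)$ denotes a quantity bounded in terms of the machine alone, independently of $K$, $n$ and $i$. The integer $K$ is taken large compared with these finitely many bounds.

It will be shown that, if $\xi_i$ is not final, then after $2i$ runs the memories are zero and the decoded values are

$$X=K\xi_i+\omega,\quad g=g_0,\quad h=h_0,\quad e=1.\tag{7}$$

This holds for $i=0$. Assume it for $i$, let $q$ be the state of $\xi_i$, and put $\delta=\xi_{i+1}-\xi_i$.

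**Step 4 on a non-final configuration:** Suppose $X=K\xi+O(1)$ with $\xi$ not final, so that $L(\xi)\ge1$. Suppose also that $g,h,e\le4K+O(1)$. Every main variable $v$ is then at most $KQ^2L(\xi)+O(1)$. Since $1-2L(\xi)\le-L(\xi)$,

$$z_*+v\le-KL(\xi)+O(1)\le0.\tag{8}$$

All gates of step 4 are therefore idle.

**First run:** Until $X$ changes, the inputs of block $r$ are, with error at most $1/2$,

$$z_r\approx1-K(q-r)^2,\qquad z'_r\approx1-K\big((q-r)^2+c_{\kappa(r)}\big).$$

The blocks $r<q$ are idle. In block $q$ the first gate fires. The second fires if the tested counter is zero and is idle otherwise. In both cases $X$ becomes $K\xi_i+\omega-\delta$.

A gate that fired had input in $[1/2,3/2]$. Its memories now satisfy $m_1-m_2=\beta$ and $m_1\le5\beta/2$.

The blocks $r>q$ have inputs at most $-K+O(1)$ and are idle. Step 3 sets $g=h_0$ and $h=g_0$, and step 4 changes no main variable by (8).

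**Second run:** Now $g=O(1)$. The forms $\ell_r,\ell'_r$ are nonnegative on configurations. Hence, whenever $X$ equals $K\xi_i+O(1)$ or $K\xi_{i+1}+O(1)$, every gate of step 2 has

$$z+e\le-4K+O(1)\le-5\beta/2.$$

The gates that fired in the first run therefore reset, with output $-\beta$, and all the others are idle. The only change to $X$ occurs in block $q$, where it becomes

$$K\xi_i+\omega-\delta+\beta\delta=K\xi_{i+1}+\omega.$$

Step 3 restores $g$ and $h$. If $\xi_{i+1}$ is not final, step 4 is idle by (8), and (7) holds for $i+1$.

If $\xi_{i+1}$ is final, then $z_*=(Q^2+1)K+O(1)>0$. This value is stored in $\zeta$ before any main variable is altered. All eight gates of step 4 fire, and every main variable becomes exactly zero.

**Conclusion:** Every update of $X$ in step 2 has entries at least $K-O(1)>0$, and step 4 replaces each $v$ by $v$ or $0$. All runs are thus legal, and step 5 makes $y(k)$ balanced. The counters grow at most linearly, and so does $y(k)$.

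Since $e>0$ until the machine halts, $y(k)$ never vanishes if $n\notin\mathscr H$. If the machine halts after $i$ steps, then $y(k)$ first vanishes at $k=2i$. ■

## Appendix IV
## Proof of Theorem 1

**The population:** Take the program of Proposition 5. Assign its main variables to the odd registers and its work variables to six of the even registers. Take $p_0$ from Proposition 4, and choose $p$ so large that Propositions 3 and 5 both apply with $\beta=2^p$.

The population is the list of Proposition 4 followed by the list of Proposition 3. Its initial schedule $u^0$ is given by Definition 2. Set

$$d^\circ_t=N+1-\sum_ju^0_{j,t}\ \ge\ 1.$$

For $d\in B$, the demand $D_t(u^0)=N+1+d_t-d^\circ_t$ has range at most $2\eta$, so Assumption 1 holds.

**The cubes:** Put

$$\sigma_n=\frac{\eta}{2\|y^n\|_\infty},\qquad\rho_n=\sigma_n2^{-p_0}\min\Big(\varepsilon_n,\frac1{40}\Big).$$

Let $B_n$ have centre $d^\circ+\sigma_n\chi(y^n)$ and half-side $\rho_n/2$. Then $B_n\subseteq B$. For $d\in B_n$, the initial state is within $\rho_n$ of $\sigma_n\chi(y^n)$, because subtracting the mean at most doubles the perturbation.

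**The trajectory:** By statement 2) of Proposition 4, the filter in the first round produces $\sigma_n2^{-p_0}\chi(\tilde y)$ with $\|\tilde y-y^n\|_\infty\le\varepsilon_n$. The passive loads are unchanged and the valves are still empty. By Proposition 3, the rest of the round executes one run from the main values $\tilde y$.

In later rounds the state is exact and balanced. Statement 1) of Proposition 4, together with Propositions 3 and 5, gives by induction

$$x(k)=\sigma_n\beta^{-k}\chi(y(k))\tag{9}$$

for all $k\ge1$ up to the first zero of $y(k)$. At each visit, either the maximizing pair is unique or the swap is zero. The solution is therefore unique.

If $n\in\mathscr H$, then $x(k)=0$ for some $k$. Flat demand admits no advantageous pair, so the solution terminates.

If $n\notin\mathscr H$, then $x(k)\ne0$ for all $k\ge1$, while $\|x(k)\|_\infty\le Ck\beta^{-k}$ for some constant $C$. A sequence with these two properties is not eventually constant, so the solution does not terminate. In both cases the convergence is geometric.

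At the centre of $B_n$, statement 1) of Proposition 4 also covers the first round, so every visit is admissible. By Proposition 2, there is at most one advantageous pair at each visit and none remains after its swap. The selection rule and the number of swaps allowed are then irrelevant. ■

## Appendix V
## Proof of Theorem 2

The centre of $B_n$ is rational, is computable from $n$, and lies in $Z$ exactly when $n\in\mathscr H$. A decision procedure for $Z$ would thus decide $\mathscr H$. So would a computable bound on the number of rounds, by exact simulation up to that bound. This proves statement 1).

Let $Z_k$ be the set of $d\in B$ for which some solution satisfies $u(k+1)=u(k)$. These sets increase to $Z$. Each is semialgebraic, with a rational description computable from $k$.

The volume of a bounded set of this kind is computable. Indeed, inclusion of a rational grid cell in the set, or in its complement, is decidable by Tarski's theorem, and the boundary has measure zero.

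Suppose that $\operatorname{vol}(Z)$ were computable. In the inequalities

$$\operatorname{vol}(Z_k\cap B_n)\ \le\ \operatorname{vol}(Z\cap B_n)\ \le\ \operatorname{vol}(Z)-\operatorname{vol}(Z_k\setminus B_n),$$

both outer terms would be computable, and both converge to the middle term as $k\to\infty$. One could then approximate $\operatorname{vol}(Z\cap B_n)$ to any precision, uniformly in $n$.

By Theorem 1, this volume equals the known positive rational $\operatorname{vol}(B_n)$ if $n\in\mathscr H$, and zero otherwise. This would decide $\mathscr H$, a contradiction. ■
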